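# Extrapolated Variance Reduction for Faster Nonconvex Optimization with Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods for nonconvex finite sums are often analysed for $L$-smooth components with $\sigma$-bounded gradients. The best known cost of reaching $\mathbb E\|\nabla f\|^2\le\varepsilon$ in this class is $O(N+\sqrt N H)$, where $H=L\Delta/\varepsilon$, $K=\sigma^2/\varepsilon$, $N=\min\{n,K\}$, and $\Delta$ is the initial gap. This paper combines a biased gradient estimator with extrapolation at many scales, and lowers the cost to
$$O\Big(N+\sqrt N\,H\,2^{-c(\log H/K)^{1/3}}\Big).$$
This bound is sublinear in $L$, so it improves on gradient descent even for $n=1$. We also prove that every randomized algorithm needs $\Omega(N+\sqrt NH)$ calls when $K\ge C\log H$ and $H\ge C$. Hence $K\asymp\log H$ is the threshold at which the known rate stops being optimal. The lower bound also rules out the rate $O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ stated by Bi and Gunn for this class.

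## 1 Introduction

Many learning tasks reduce to finding a nearly stationary point of a finite sum,
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
We work under the hypotheses of the main theorem of [Bi and Gunn, 2019]. Each $f_i$ may be nonconvex, is $L$-smooth and has $\sigma$-bounded gradient, and $f(x^0)-\inf f\le\Delta$. Cost is measured in calls to the Incremental First-order Oracle (IFO), which maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$. For a target $\mathbb E\|\nabla f\|^2\le\varepsilon$, put
$$H=\frac{L\Delta}{\varepsilon},\qquad K=\frac{\sigma^2}{\varepsilon},\qquad N=\min\{n,K\}.$$

Bi and Gunn state the complexity $O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ for their method ISVRG$^+$. The best established bound is $O(N+\sqrt NH)$ [Fang *et al.*, 2018; Li *et al.*, 2021]. It comes from the biased recursive estimator of [Nguyen *et al.*, 2017], shown in Alg. 1.

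---
**Algorithm 1:** Recursive$(x_0,M,\text{step})$

**Input:** $\delta=\sqrt\varepsilon/40$, epoch length $p=\lceil\sqrt N\rceil$, batch size $B=\lceil\sigma^2/\delta^2\rceil$. Indices are sampled independently and uniformly.

For $t=0,\dots,M-1$:

1. If $p$ divides $t$, let $g_t=\nabla f(x_t)$ when $n\le B$, and the mean of $B$ sampled gradients at $x_t$ when $n>B$.
2. Otherwise sample $i_1,\dots,i_p$ and let $g_t=g_{t-1}+\frac1p\sum_{l}\big(\nabla f_{i_l}(x_t)-\nabla f_{i_l}(x_{t-1})\big)$.
3. Let $x_{t+1}=x_t-\text{step}(g_t)$.

**Output:** $x_M$, and a uniform random element $\hat x$ of $x_0,\dots,x_{M-1}$.

---

Three questions remain. First, the known analysis uses $\sigma$ only as a variance bound. Can the stronger fact that $f$ is $\sigma$-Lipschitz give a faster method? Second, the matching lower bound of [Peng *et al.*, 2026] places no bound on the gradients. For which $\sigma$ does such a lower bound survive? Third, can bounded gradients make the factor $n^{1/5}$ possible? We answer these with a new method, *extrapolated variance reduction* (XVR), and a new hard instance.

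Table 1: IFO complexity for individually smooth components.

| Result | IFO calls | Scope |
|---|---|---|
| SGD [Ghadimi and Lan, 2013] | $O(KH)$ | |
| SVRG [Reddi *et al.*, 2016] | $O(n+n^{2/3}H)$ | |
| SPIDER, PAGE | $O(N+\sqrt NH)$ | |
| **XVR (Theorem 3)** | $O\big(N+\sqrt NH\,2^{-c(\log H/K)^{1/3}}\big)$ | bounded gradients |
| [Peng *et al.*, 2026] | $\Omega(n+\sqrt nH)$ | no gradient bound |
| **Theorem 5** | $\Omega(N+\sqrt NH)$ | bounded gradients, $K\ge C\log H$ |

**Contributions**

- XVR matches SPIDER and PAGE up to a constant for all parameters, and beats their bound by an unbounded factor as $\log H/K\to\infty$.
- No randomized algorithm beats their bound by more than a constant when $\log H/K$ is below a small constant. The proof builds a chain of $T$ stages whose gradient is only $O(\sqrt{\log T})$.
- For fixed $L,\Delta,\sigma$ and small $\varepsilon$, the optimal complexity is $\Theta(\min\{\varepsilon^{-3/2},\sqrt n/\varepsilon\})$. Thus the first term in the bound of Bi and Gunn is not optimal, and the second is not attainable.

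## 2 Preliminaries

A function is $L$-smooth if its gradient is $L$-Lipschitz. Norms are Euclidean, $\log$ has base 2, and $c,C$ denote positive universal constants. We take $x^0=0$ and assume $H\ge2$ and $K\ge1$.

**Definition 1.** *The class $\mathcal F_n(L,\sigma,\Delta)$ consists of all sums (1), in any finite dimension, such that every $f_i$ is $L$-smooth, $\|\nabla f_i(x)\|\le\sigma$ for all $i$ and $x$, and $f(0)-\inf f\le\Delta$.*

**Definition 2.** *An output $x_a$ is $\varepsilon$-accurate if $\mathbb E\|\nabla f(x_a)\|^2\le\varepsilon$. The complexity $\mathcal C$ is the least $Q$ for which some randomized algorithm makes at most $Q$ IFO calls and is $\varepsilon$-accurate on all of $\mathcal F_n(L,\sigma,\Delta)$.*

The algorithm knows the parameters. Its indices, query points and output may depend on the history in any measurable way.

Our baseline is the following known result [Fang *et al.*, 2018; Wang *et al.*, 2019]. Appendix A recalls its short proof.

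**Theorem 1.** *Alg. 1 makes $O(N+\sqrt NM)$ calls. With $\text{step}(g)=g/(2L)$ and $M=\lceil8H\rceil$, its output $\hat x$ is $\varepsilon$-accurate.*

## 3 Related works

Reddi *et al.* [2016] proved the $n^{2/3}$ rate for SVRG and combined it with the SGD rate under bounded gradients. Bi and Gunn [2019] added a weight that moves between biased and unbiased versions of SVRG. SPIDER [Fang *et al.*, 2018], SpiderBoost [Wang *et al.*, 2019] and PAGE [Li *et al.*, 2021] reach the rate of Theorem 1.

Carmon *et al.* [2020] proved the lower bound $\Omega(H)$ for one smooth function, using a chain whose gradient can be of order $\sqrt{L\Delta}$. Arjevani *et al.* [2023] proved $\Omega(K+\sqrt KH)$ for stochastic oracles with bounded variance and mean-squared smoothness. The work closest to our lower bound is [Peng *et al.*, 2026], which proves $\Omega(n+\sqrt nH)$ for individually smooth components and all randomized algorithms. None of these three theorems imposes a prescribed gradient bound. Lipschitz objectives have also been studied without smoothness, under other notions of stationarity [Kornowski and Shamir, 2022; Kornowski, 2026; Li and Pan, 2026].

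We borrow several ideas. Our lower bound uses the gates of Carmon *et al.* and, like Arjevani *et al.*, puts noise only at the front of the chain. From Peng *et al.* it takes the idea of spreading each hidden direction weakly over all components and reading it through a bounded radial map. The new part is the clock with growing weights that keeps the gradient small.

In our algorithm, testing the point $2y-x$ is the pattern move of [Hooke and Jeeves, 1961]. The principle that a curve of bounded length cannot bend at every scale is familiar from [Jones, 1990]. Checking candidates by sampling appears in [Ghadimi and Lan, 2013], and estimating a change in value from a random point of a segment appears in [Zhang *et al.*, 2020]. The new part is the recursion that turns these into a worst-case saving.

## 4 Extrapolated variance reduction with biased estimation

Suppose a descent method has moved from $x$ to $y$. Before running it again, we try the same displacement a second time. If $f$ falls enough, we have saved a run. If it does not, then, because $f$ is Lipschitz, the next run must move in a noticeably different direction. The path therefore bends, and it cannot do so at too many scales.

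### 4.1 Extrapolation analysis

Call $y$ an *$(R,a)$-move* from $x$ if $\|y-x\|\le R$ and $f(y)\le f(x)-aR$. Fix a tolerance $\eta>0$. A call of $\mathrm{Test}(y,z,R,\alpha)$ accepts or rejects. It is *correct* if acceptance implies $f(y)-f(z)\ge\alpha R$ and rejection implies $f(y)-f(z)<(\alpha+\eta/4)R$.

---
**Algorithm 2:** $\mathrm{Ext}_j(x)$

**Input:** a routine $P$ that produces $(R,a)$-moves, and a tolerance $\eta$.

1. If $j=0$, return $P(x)$.
2. Let $y=\mathrm{Ext}_{j-1}(x)$ and $z=2y-x$.
3. If $\mathrm{Test}(y,z,2^{j-1}R,a-\eta)$ accepts, return $z$.
4. Otherwise return $\mathrm{Ext}_{j-1}(y)$.

---

**Theorem 2.** *Let $f$ be $\sigma$-Lipschitz, $0<\eta\le\sigma$ and $J=\lceil256\sigma^2/\eta^2\rceil$. Consider a completed run of $\mathrm{Ext}_J$ in which every call of $P$ returns an $(R,a)$-move and every test is correct. Then the output is a $(2^JR,a-\eta)$-move, and $P$ is called at most $2^{J-1}$ times.*

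*Proof.* For a run of $\mathrm{Ext}_j$ from $x$ to $x'$, write $x'-x=2^jRv$, and let $2^j\rho$ be the number of calls of $P$. Put $\hat\rho=(\rho-\frac14)_+$ and $\gamma=\eta^2/(8\sigma^2)$. The triangle inequality gives $\|v\|\le1$. We show by induction that
$$f(x)-f(x')\ge2^jR\,(a-\eta+\eta\rho),\qquad \|v\|^2+\gamma(j+2)\hat\rho^2\le1+2\gamma.\tag{2}$$
Both hold for $j=0$, where $\rho=1$. Consider a run at level $j+1$, and let $v_1,\rho_1$ describe its first recursive call.

If the test accepts, then $v=v_1$, $\rho=\rho_1/2$ and $\hat\rho\le\hat\rho_1/2$. Adding the two decreases gives the first inequality. The second follows from $(j+3)/4\le j+2$.

If the test rejects, let $v_2,\rho_2$ describe the second call. Then $v=(v_1+v_2)/2$ and $\rho=(\rho_1+\rho_2)/2$, and the first inequality again follows by addition. Rejection and (2) give $f(z)-f(x')>2^jR\,\eta(\rho_2-\frac14)$. Since $z-x'=2^jR(v_1-v_2)$, the Lipschitz bound gives $\sigma\|v_1-v_2\|\ge\eta\hat\rho_2$. By the parallelogram law,
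$$\|v\|^2\le\tfrac12(\|v_1\|^2+\|v_2\|^2)-2\gamma\hat\rho_2^2.\tag{3}$$
Let $h=(\hat\rho_1-\hat\rho_2)/2$. Convexity gives $\hat\rho\le\hat\rho_2+h$. Moreover $(\hat\rho_2+h)^2$ equals $\frac12(\hat\rho_1^2+\hat\rho_2^2)-h^2$ and is at most $2\hat\rho_2^2+2h^2$. Hence
$$(j+3)\hat\rho^2\le\tfrac{j+2}2(\hat\rho_1^2+\hat\rho_2^2)+2\hat\rho_2^2.$$
Multiplying by $\gamma$ and adding (3) completes the induction.

At $j=J\ge32/\gamma$, (2) gives $\hat\rho^2\le1/16$, so $\rho\le1/2$. □

### 4.2 Combined extrapolation and biased estimation

Theorem 2 halves the work at the price of $\eta$ in slope. We apply it $S$ times on top of Alg. 1, where
$$S=\Big\lfloor\Big(\frac{\log H}{2^{23}K}\Big)^{1/3}\Big\rfloor.$$

---
**Algorithm 3:** XVR

If $S=0$, use the method of Theorem 1. Otherwise proceed as follows.

**Input:** $\delta=\sqrt\varepsilon/40$, $\eta=\delta/(2S)$, $J$ as in Theorem 2, $M=\lceil\sqrt H\rceil$, $R_s=2^{sJ}M\delta/L$, $a_s=\delta-s\eta$, $U=\lceil3201\sqrt H\,2^{-S}\rceil$, and $W=\lceil(8\sigma/\eta)^2(1+2\sqrt{\ln H})^2\rceil$.

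1. $\mathrm{Test}(y,z,R,\alpha)$ averages $W$ independent samples of $\langle\nabla f_i(y+u(z-y)),y-z\rangle/R$, with $i\in[n]$ and $u\in[0,1]$ uniform. It accepts if the average is at least $\alpha+\eta/8$.
2. $P_0(x)$ repeats the following *trial* until it returns.
   - Run Alg. 1 from $x$ for $M$ steps with $\text{step}(g)=\delta g/(L\|g\|)$ and $\text{step}(0)=0$.
   - If the mean of $W$ sampled gradients at $\hat x$ has norm at most $19\delta$, halt the whole algorithm and output $\hat x$.
   - If $\mathrm{Test}(x,x_M,R_0,\delta)$ accepts, return $x_M$.
3. For $1\le s\le S$, let $P_s$ be $\mathrm{Ext}_J$ with inputs $(P_{s-1},R_{s-1},a_{s-1},\eta)$.
4. Starting from $x=0$, repeat $x\leftarrow P_S(x)$. If trial number $8U+1$ is about to start, halt and output $0$.

---

**Theorem 3.** *For every $f\in\mathcal F_n(L,\sigma,\Delta)$, the output of Alg. 3 is $\varepsilon$-accurate, and every run makes*
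$$O\big(N+\sqrt N\,H\,2^{-S}\big)$$
*IFO calls.*

The method uses only component gradients. The proof is in Appendix A.

### 4.3 Lower bound and the threshold

A chain that lowers its value by $T$ over $T$ orthogonal unit steps must have a gradient of norm at least $\sqrt T$ somewhere. To avoid this, we add a clock coordinate $\tau$ and let block $k$ keep growing after it is found, with size about $\sqrt{1+(\tau-k)/\log T}$. The descent path still has bounded speed. However, running the clock $s$ stages ahead of the known blocks leaves the point at distance $\Omega(s/\sqrt{\log T})$ from that path. A penalty of slope $O(\sqrt{\log T})$ can then cancel the gain. The next theorem makes this precise.

**Theorem 4.** *There are universal constants $C_1\ge3$ and $0<c_1\le1/4$ with the following property. For all integers $\nu\ge1$ and $T\ge2$, there is a random sum $F=\frac1\nu\sum_{i=1}^\nu F_i$ such that:*

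1. *$F$ attains its minimum, and $F(0)-\min F\le C_1T$;*
2. *every $F_i$ is $C_1\sqrt\nu$-smooth, and $\|\nabla F_i\|\le C_1\sqrt{\nu+\log T}$ everywhere;*
3. *every randomized algorithm making at most $\nu T/128$ calls has $\mathbb E\|\nabla F(x_a)\|^2\ge c_1^2$.*

Rescaling gives the lower bound. Both proofs are in Appendix B.

**Theorem 5.** *There is a universal $C_0$ such that, for every $n\ge1$, if $H\ge C_0$ and $K\ge C_0\log H$, then $\mathcal C\ge c(N+\sqrt NH)$.*

Theorems 3 and 5 together give the main conclusion.

**Corollary 1.** *Let $H\ge C_0$. If $\log H\le K/C_0$, then $\mathcal C=\Theta(N+\sqrt NH)$ and XVR is optimal. If $\log H/K\to\infty$, then $\mathcal C/(N+\sqrt NH)\to0$, uniformly in $n$.*

## 5 Application

**The rate of ISVRG$^+$.** Fix $L,\Delta,\sigma$. The hypotheses of Theorem 5 hold for all small $\varepsilon$, so
$$\mathcal C=\Theta\big(\min\{\varepsilon^{-3/2},\sqrt n/\varepsilon\}\big).$$
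For $n=\lceil1/\varepsilon\rceil$ this is $\Theta(\varepsilon^{-3/2})$, while $n+n^{1/5}/\varepsilon=O(\varepsilon^{-6/5})$. Thus no algorithm satisfies Corollary 1 of [Bi and Gunn, 2019] under the hypotheses of their Theorem 10, even if $n$ extra calls are allowed.

**A single function.** Let $n=1$ and fix $\sigma,\Delta,\varepsilon$. XVR uses $O(Le^{-c'(\log L)^{1/3}})$ gradients as $L\to\infty$, where $c'>0$ depends on $\sigma^2/\varepsilon$. The linear dependence on $L$ in the bound for gradient descent is therefore not optimal for smooth Lipschitz functions.

**Stochastic optimization.** An IFO algorithm can simulate uniform sampling of components. Taking $n\ge K$ in Theorem 5 shows, under its hypotheses, that $\Omega(\sigma^2/\varepsilon+\sigma L\Delta/\varepsilon^{3/2})$ gradient evaluations are needed even when every sample function is $L$-smooth and $\sigma$-Lipschitz. This extends the bound of [Arjevani *et al.*, 2023] to the assumptions used for STORM [Cutkosky and Orabona, 2019].

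## 6 Discussion

A gradient bound allows a worst-case improvement over recursive variance reduction, and the improvement begins at $\sigma^2/\varepsilon\asymp\log(L\Delta/\varepsilon)$. The gain is theoretical: it requires $H$ to be exponentially large in $K$, and our constants are large. Theorem 5 shows that the exponential requirement cannot be removed. We have not determined the exact complexity when $\log H\gg K$, and we do not claim that the exponent $1/3$ is optimal.

## Appendix A: Proofs of the upper bounds

### A.1 Proof of Theorem 1

The cost is at most $\lceil M/p\rceil\min\{n,B\}+2pM=O(N+\sqrt NM)$. Within an epoch, the error $e_t=g_t-\nabla f(x_t)$ has martingale increments, so
$$\mathbb E\|e_t\|^2\le\delta^2+\frac{L^2}p\sum_{s=p\lfloor t/p\rfloor}^{t-1}\mathbb E\|x_{s+1}-x_s\|^2.\tag{4}$$
For the step $g/(2L)$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac1{4L}\big(\|\nabla f(x_t)\|^2+\tfrac12\|g_t\|^2-\|e_t\|^2\big).$$
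By (4), $\sum_t\mathbb E\|e_t\|^2\le M\delta^2+\frac14\sum_t\mathbb E\|g_t\|^2$. Summing over $t$ yields $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/M+\delta^2\le\varepsilon$. □

### A.2 Proof of Theorem 3

By Theorem 1 we may assume $S\ge1$. Then $\log H\ge2^{23}KS^3$ and $J\le2^{21}KS^2$, so
$$2^S\le2^{SJ}\le H^{1/4}.\tag{5}$$

**Cost.** There are at most $8U$ trials, each with at most two sampled estimates. At most $SJ$ extrapolation tests follow a trial before the next one starts, one for each level of the recursion. So there are at most $8U(SJ+2)$ estimates. Since $N\le\log H$ and $(SJ+2)W=O(\log^3H)$, the total cost is $O(U\sqrt{NH})=O(\sqrt NH2^{-S})$.

**Estimates.** Each estimate is a mean of $W$ independent unbiased samples of norm at most $\sigma$. For tests this uses $\|z-y\|\le R$, which always holds. The expected error is at most $\sigma/\sqrt W$. By the bounded differences inequality, the error exceeds $\sigma(1+t)/\sqrt W$ with probability at most $e^{-t^2/2}$. Hence it exceeds $\eta/8$ with conditional probability at most $H^{-2}$.

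Let $\mathcal E$ be the event that no error exceeds $\eta/8$. On $\mathcal E$ every test is correct, and an output made in line 2 has $\|\nabla f\|^2\le(20\delta)^2=\varepsilon/4$.

**Trials.** Call a trial *good* if $f(x)-f(x_M)\ge2\delta R_0$ or $\|\nabla f(\hat x)\|\le18\delta$. We show that each trial is good with conditional probability at least $1/4$.

Steps have length at most $\delta/L$, so (4) gives $\mathbb E\|e_t\|\le\sqrt2\delta$. With probability at least $1/2$, the average of $\|e_t\|$ over the trial is therefore at most $3\delta$. Smoothness gives
$$f(x_t)-f(x_{t+1})\ge\tfrac\delta L\big(\|\nabla f(x_t)\|-2\|e_t\|-\tfrac\delta2\big).$$
On that event, if the average of $\|\nabla f(x_t)\|$ is at least $9\delta$, the first alternative holds. Otherwise Markov's inequality gives the second with probability at least $1/2$ over the choice of $\hat x$.

**Termination.** On $\mathcal E$, Theorem 2 and induction show that a completed call of $P_S$ is an $(R_S,\delta/2)$-move and uses at most $2^{S(J-1)}$ calls of $P_0$. There are at most $2\Delta/(\delta R_S)\le3200\sqrt H\,2^{-SJ}$ such calls. One unfinished call of $P_S$ adds at most $2^{SJ}\le\sqrt H\,2^{-S}$ calls of $P_0$, by (5). So at most $U$ calls of $P_0$ are completed.

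On $\mathcal E$, a good trial halts the algorithm or completes a call of $P_0$. Exhausting the budget on $\mathcal E$ thus requires at most $U$ good trials among $8U$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-U/4}$.

The total failure probability is at most $8U(SJ+2)H^{-2}+e^{-U/4}$. This is at most $1/(2K)$, because $H^{1/4}\le U\le3202\sqrt H$ and $\log H\ge2^{23}K$. Hence $\mathbb E\|\nabla f(x_a)\|^2\le\varepsilon/4+\sigma^2/(2K)\le\varepsilon$. □

## Appendix B: Proofs of the lower bounds

Auxiliary symbols in this appendix are independent of those in Sections 4.1 and 4.2.

### B.1 Construction and proof of Theorem 4(1)

Let $\kappa^2=4+\log T$. Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define
$$\psi(b)=\chi(2-4b),\qquad\omega(b)=(\tfrac12-b)_+^2-(\tfrac14-b)_+^2,\qquad\theta(t)=\chi(t-2),$$
$$w(s)=1+\kappa^{-2}\int_{-\infty}^s\chi(t+1)\,dt,\qquad\phi=\sqrt w,\qquad v=\chi w.$$
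The functions $\psi,\omega$ are nonincreasing and vanish for $b\ge\frac12$. For $b\le\frac14$ we have $\psi=1$ and $\omega=\frac3{16}-\frac b2$. Direct calculation gives, for $b\in[-1,1]$,
$$\chi'^2\le36\chi(1-\chi),\quad\psi'^2\le576\psi(1-\psi),\quad0\le\omega\le\psi,\quad\omega'^2\le\psi\le12\omega'^2.\tag{6}$$
Also $w(s)\ge1+s/\kappa^2$ for all $s$, and $w'(s)=\kappa^{-2}$ for $s\ge0$.

Let $P=\lceil\nu/64\rceil$ and $m=\nu+\lceil128\ln(2PT^2)\rceil$. For each $k\le T$, independently draw a uniform orthonormal frame $e_{k,1},\dots,e_{k,\nu}$ in $\mathbb R^m$. Let $u_k=\nu^{-1/2}\sum_ie_{k,i}$, a unit vector.

The variable is $z=(\tau,x_1,\dots,x_T)\in\mathbb R\times(\mathbb R^m)^T$. For every integer $k\ge1$, write $\chi_k,w_k,\phi_k,v_k$ for the values at $\tau-k$, and likewise for their derivatives. For $1\le k\le T$ put
$$b_k=\frac{\langle u_k,x_k\rangle}{\sqrt{w_k+\|x_k\|^2}},\qquad\tilde b_{k,i}=\frac{\sqrt\nu\,\langle e_{k,i},x_k\rangle}{\sqrt{w_k+\|x_k\|^2}},\qquad d_k=(\|x_k\|-\phi_k)_+,$$
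and $\psi_k=\psi(b_k)$. Set $\psi_0=0$, and $\psi_k=1$ for $k>T$. Define
$$q=\sum_{k\ge1}v_k\psi_k+\sum_{k\le T}d_k^2,\qquad r=\sqrt{1+q/\kappa^2},\qquad\Gamma_k=1-\psi_{k-1}+\theta(w_k/r).$$
The first sum is locally finite. The hard function and its components are
$$F=-\tau+96\kappa^2r+\frac1r\sum_{k\le T}\Gamma_kv_k\,\omega(b_k),\tag{7}$$
$$F_i=F-\sum_{k\le T}\pi_k\lambda_{k,i},\tag{8}$$
where
$$\pi_k=(1-\psi_{k-1})\prod_{j=k}^T\psi_j,\qquad\lambda_{k,i}=\frac{v_k}{2r}\big(1-\theta(w_k/r)\big)(\tilde b_{k,i}-b_k).$$
The mean of $\tilde b_{k,i}$ over $i$ is $b_k$, so the mean of the $F_i$ is $F$.

We need two facts. First, $\phi'(s)=0$ for $s\le-1$, and $\phi'(s)^2\le1/(4\kappa^2(\kappa^2+s))$ for $s>-1$. Hence
$$\sum_{k\le T}\phi_k'^2\le\frac{1+\ln T}{4\kappa^2}\le1.\tag{9}$$
Second,
$$\psi_j=1\text{ for all }j\ge k\quad\Longrightarrow\quad w_k\le\sqrt2\,r.\tag{10}$$
To see this, let $s=\tau-k$. If $s\le1$, then $w_k\le w(1)\le\sqrt2$. If $s>1$, monotonicity of $v$ gives $q\ge\int_1^sw=\frac{\kappa^2}2(w_k^2-w(1)^2)$, so $r^2\ge w_k^2/2$.

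By (10) with $k=T+1$, we have $\sqrt2\kappa^2r\ge(\tau-T-1)_+$. Therefore
$$F\ge-\tau+2(\tau-T-1)_++\kappa^2r\ge-T-1.$$
The middle expression bounds $\tau$ and $r$ on each sublevel set, and hence every $x_k$. So the minimum is attained. Since $F(0)=96\kappa^2\le CT$, part (1) follows.

### B.2 Proof of Theorem 4(2)

The functions $q,r,F,F_i$ have locally Lipschitz gradients. Restrict them to an arbitrary line with unit direction, and use dots for derivatives along it. It suffices to bound first derivatives everywhere and second derivatives almost everywhere.

For $k\le T$ let
$$\xi_k=\|\dot x_k\|+\|\dot x_{k-1}\|+\phi_k'+\phi_{k-1}'+\mathbf 1\{|\tau-k|\le2\},$$
omitting terms with index $0$. By (9), $\sum_k\xi_k^2\le C$. We have $\phi''=(w''/2-\phi'^2)/\phi$, where $w''=O(\kappa^{-2})$ is supported on $[-1,0]$, and $\phi'\le\kappa^{-2}$. It follows that, for $j\in\{k-1,k\}$ with $j\ge1$,
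$$|\dot\phi_j|\le\xi_k,\qquad|\ddot\phi_j|\le C\xi_k^2/\phi_j,\qquad\sum_{l\le T}\phi_l''^2\le C\kappa^{-4}.\tag{11}$$

Call $g$ *tame at $k$* if $|g|\le C$, $|\dot g|\le C\xi_k/\phi_k$ and $|\ddot g|\le C\xi_k^2/\phi_k^2$. The following functions are tame at $k$.

- The functions $b_k$, $b_{k-1}$ and $\tilde b_{k,i}/\sqrt\nu$. Each has the form $\langle e,y\rangle/\|y\|$ with $\|e\|=1$, $y=(x_j,\phi_j)$ and $\|y\|\ge\phi_j\ge\phi_k$. Its first two derivatives in $y$ are $O(\|y\|^{-1})$ and $O(\|y\|^{-2})$.
- The function $\chi_k$, which varies only where $\phi_k\le2$ and $\xi_k\ge1$.
- The function $\theta(w_k/\rho)$ for a fixed number $\rho\ge1$, since $t\theta'(t)$ and $t^2\theta''(t)$ are bounded.

Tameness is preserved by products and by composition with $\psi$ or $\omega$. If $g$ is tame, then $w_kg$ has second derivative $O(\xi_k^2)$.

**The function $r$.** For $k\le T$, the term $v_k\psi_k$ has second derivative $O(\xi_k^2)$. By (6), its first derivative is $O(\xi_k\sqrt{v_k\psi_k})$. The term $d_k^2$ has first derivative $O(\xi_kd_k)$ and second derivative $O(\xi_k^2+d_k|\phi_k''|)$.

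The tail $\sum_{k>T}v_k$ has first derivative $O(w_{T+1})$, which is $O(r)$ by (10). Its second derivative is $O(1)$, because $v''$ is supported on $[0,1]$. Cauchy–Schwarz, (11) and $\sqrt q\le\kappa r$ now give $|\dot q|\le C\kappa r$ and $|\ddot q|\le Cr$. Consequently
$$|\dot r|\le C/\kappa,\qquad|\ddot r|\le C/\kappa^2.\tag{12}$$

**The function $F$.** Let $D(z,\rho)$ be the last term of (7), with every occurrence of $r$ replaced by an independent variable $\rho$. The same termwise estimates and (6) give
$$|\partial_\rho^jD|\le\frac{Cq}{\rho^{j+1}}\ \ (j=1,2),\qquad|\partial_\rho^j\dot D|\le\frac{C\sqrt q}{\rho^{j+1}}\ \ (j=0,1),\qquad|\ddot D|\le\frac C\rho.$$
At $\rho=r$ these are $O(\kappa^2)$, $O(\kappa)$ and $O(1)$ respectively. With (12), the chain rule gives $|\dot F|\le C\kappa$ and $|\ddot F|\le C$. For later use, $\Gamma_k\le2$ and $t\theta'(t)\le9/2$ give the explicit bound
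$$|\partial_\rho D(z,r)|\le7\kappa^2.\tag{13}$$

**The components.** The function $\ln(w_k/r)$ has bounded first and second derivatives. The map $s\mapsto e^s(1-\theta(e^s))$ is bounded together with its first two derivatives. Hence $\lambda_{k,i}$ and its first two derivatives are $O(\sqrt\nu)$. It remains to prove
$$\sum_k\big(\pi_k+|\dot\pi_k|+|\ddot\pi_k|\big)\le C.\tag{14}$$

Let $Y_1,\dots,Y_T$ be independent Bernoulli variables with means $\psi_j$, and let $Y_0=0$. The $\pi_k$ are the probabilities of the disjoint events $\{Y_{k-1}=0,\ Y_k=\dots=Y_T=1\}$, so their sum is at most $1$. Put
$$s_j=\frac{\dot\psi_j\,(Y_j-\psi_j)}{\psi_j(1-\psi_j)}.$$
If $\psi_j\in\{0,1\}$, then $\dot\psi_j=0$ and we set $s_j=0$. The $s_j$ are independent and centred, and $\mathbb Es_j^2\le C\xi_j^2$ by (6). Differentiating the product measure gives
$$\sum_k|\dot\pi_k|\le\mathbb E\Big|\sum_js_j\Big|\le C,$$
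$$\sum_k|\ddot\pi_k|\le\mathbb E\Big|\Big(\sum_js_j\Big)^2-\sum_js_j^2\Big|+2\sum_j|\ddot\psi_j|\le C.$$
This proves (14). Thus $|\dot F_i|\le C(\kappa+\sqrt\nu)$ and $|\ddot F_i|\le C\sqrt\nu$, which is part (2).

### B.3 The gradient is large before the last stage

We show that
$$b_T\le\tfrac14\quad\Longrightarrow\quad G:=\|\nabla F(z)\|\ge c.\tag{15}$$

**Block derivatives.** Regard (7) temporarily as a function of independent variables $\tau,b_k,d_k$. Its derivative through $q$ is $\mu=(96\kappa^2+\partial_\rho D)/(2\kappa^2r)$. By (13), $24/r\le\mu\le96/r$. Put
$$\alpha_k=-\frac{\partial F}{\partial b_k}=\Big(\mu v_k-\frac{v_{k+1}\omega(b_{k+1})}r\Big)|\psi'(b_k)|+\frac{\Gamma_kv_k}r|\omega'(b_k)|,$$
where the term with index $k+1$ is absent for $k=T$. Since $v_{k+1}\le v_k$ and $\omega\le1$,
$$\Gamma_kv_k|\omega'(b_k)|/r\le\alpha_k\le C\mu w_k.\tag{16}$$
Also $\alpha_k=0$ when $b_k\ge\frac12$.

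Let $\hat x=x_k/\|x_k\|$, or any unit vector if $x_k=0$. Let $\varrho=\sqrt{w_k+\|x_k\|^2}$, and let $u_\perp$ be the part of $u_k$ orthogonal to $\hat x$. Then
$$\nabla_{x_k}F=-\alpha_k\nabla_{x_k}b_k+2\mu d_k\hat x,\qquad\nabla_{x_k}b_k=\frac{u_\perp}\varrho+\frac{w_k\langle u_k,\hat x\rangle}{\varrho^3}\hat x.$$
If $\alpha_kd_k>0$, then $b_k<\frac12$ and $\varrho\le\sqrt2\|x_k\|$. So $\langle u_k,\hat x\rangle\le1/\sqrt2$, and $\nabla_{x_k}b_k$ makes an angle of at least $\pi/4$ with $\hat x$. In every case, therefore,
$$\alpha_k\|\nabla_{x_k}b_k\|+\mu d_k\le C\|\nabla_{x_k}F\|.$$
If $\|x_k\|\le2\phi_k$, then $\|\nabla_{x_k}b_k\|\ge w_k/\varrho^3\ge c/\phi_k$. Otherwise $d_k\ge\phi_k$, and (16) gives $\alpha_k/\phi_k\le C\mu d_k$. Thus
$$\alpha_k/\phi_k+\mu d_k\le C\|\nabla_{x_k}F\|.\tag{17}$$
Squaring, summing, and using (6) and (16), we obtain
$$\sum_{k\le T}\big(\Gamma_k^2\chi_k^2w_k\psi_k+d_k^2\big)\le Cr^2G^2.\tag{18}$$

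**Clock derivative.** Let $F_\tau^\circ$ be the derivative in $\tau$ with all $b_k,d_k$ held fixed. It differs from the true derivative $\partial_\tau F$ by at most $\sum_{k\le T}\phi_k'(\alpha_k/\phi_k+2\mu d_k)$. So (9) and (17) give $|F_\tau^\circ|\le CG$. Explicitly,
$$F_\tau^\circ=-1+\mu\sum_{k\ge1}v_k'\psi_k+\frac1r\sum_{k\le T}\Big(\Gamma_kv_k'+\frac{w_k}r\theta'\Big(\frac{w_k}r\Big)\chi_kw_k'\Big)\omega(b_k).$$
All summands are nonnegative, and $\chi_kw_k'\le v_k'$. With $V=r^{-1}\sum_{k\ge1}v_k'\psi_k$, it follows that
$$-1+24V\le F_\tau^\circ\le-1+CV.\tag{19}$$

**Case 1: $q\ge\kappa^2$.** Here $\kappa^2r^2\le2q$. Call $k$ *young* if $w_k\le3r$. By (10), every $k>T$ is young. A young index has $v_k'\ge\chi_k/\kappa^2\ge v_k/(3\kappa^2r)$.

If $\sum_{k\text{ young}}v_k\psi_k\ge q/2$, then $V\ge1/12$. So $F_\tau^\circ\ge1$ and $G\ge c$.

Otherwise the remaining indices and the terms $d_k^2$ contribute at least $q/2$ to $q$. Those indices have $k\le T$, $\chi_k=1$ and $\Gamma_k\ge1$. Then (18) gives $CG^2\ge q/(2r^2)\ge\kappa^2/4\ge1$.

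**Case 2: $q<\kappa^2$.** Here $r\le\sqrt2$. Let $k\le T$ be the first index with $b_k<\frac38$, which exists because $b_T\le\frac14$. Then $\psi_k\ge\frac12$, and $\Gamma_j\ge\frac12$ for all $j\le k$. By (18),
$$\sum_{j\le k}\chi_j^2w_j\psi_j\le CG^2.$$
If $\chi_k=1$, this gives $G\ge c$. Otherwise $\tau<k+1$, so $v_j'=0$ for $j>k$, and
$$V\le\sum_{j\le k}2\phi_j'\chi_j\phi_j\psi_j+\sum_{j\le k}\chi_j'w_j\psi_j.$$
The first sum is at most $CG$ by (9) and Cauchy–Schwarz. The second has at most one nonzero term. For that term $w_j\le2$, and (6) gives $\chi_j'\psi_j\le6(\chi_j^2\psi_j)^{1/4}\le C\sqrt G$. Now (19) yields $1\le C(G+\sqrt G)$. This proves (15).

### B.4 Proof of Theorem 4(3)

Consider the open set where $b_j<\frac14$ for all $k\le j\le T$. There, for every $j\ge k$, we have $\psi_j=1$ and, by (10), $\theta(w_j/r)=0$. So $\Gamma_j=\pi_j=0$ for $j>k$, and $\Gamma_k=\pi_k=1-\psi_{k-1}$. The terms with index $k$ in the displayed sums (7) and (8) combine to
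$$(1-\psi_{k-1})\frac{v_k}r\Big(\frac3{16}-\frac{\tilde b_{k,i}}2\Big).$$
Thus $b_k$ cancels. On this set, $F_i$ agrees with a globally defined formula $F_i^{(k)}$ that involves only frames $1,\dots,k-1$ and the single vector $e_{k,i}$.

Fix the algorithm's random seed. Pad its run to exactly $(T-1)P\ge\nu T/128$ calls, and divide these into $T-1$ phases of $P$ calls each. Treat the output as the first query of phase $T$. Run the algorithm against a modified oracle that answers with $F_i^{(k)}$ in phase $k$.

A query in phase $k$ is then determined by frames $1,\dots,k-1$ and at most $P-1<\nu/64$ adaptively chosen vectors of frame $k$. Condition on these. For $j\ge k$, the unseen vectors of frame $j$ form a uniform frame in the orthogonal complement of its seen vectors. Hence $u_j$ is a known vector of norm at most $\frac18$, plus a uniform vector on a sphere of radius at most $1$ in dimension at least $m-\nu$.

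A uniform unit vector $Z\in\mathbb R^{m'}$ satisfies $\Pr(Z_1>t)\le e^{-m't^2/2}$ [Ball, 1997, Lemma 2.2]. Therefore
$$\Pr\big(\langle u_j,x_j\rangle>\|x_j\|/4\big)\le e^{-(m-\nu)/128}\le\frac1{2PT^2}.$$
There are at most $PT^2$ pairs of a query and such an index $j$. So with probability at least $\frac12$, every query in every phase $k$ has $b_j<\frac14$ for all $k\le j\le T$.

On this event the modified and true runs coincide, by induction on the calls, and the output has $b_T<\frac14$. Part (3) follows from (15). □

### B.5 Proof of Theorem 5

Put $a=4\sqrt\varepsilon/c_1$, $C_2=16C_1^2/c_1^2$ and $C_0=2C_2$. Choose
$$\nu=\min\Big\{n,\Big\lfloor\frac K{2C_2}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac H{C_2\sqrt\nu}\Big\rfloor.$$
Then $\nu\ge\max\{1,N/(4C_2)\}$.

Given $F_1,\dots,F_\nu$ and $\ell>0$, form $n$ components from $\lfloor n/\nu\rfloor$ copies of each $a\ell F_i(\cdot/\ell)$, and let the remaining components be zero. Their mean is $f=\beta a\ell F(\cdot/\ell)$ with $\beta\in[\frac12,1]$. Each call to this sum can be simulated by at most one call to the $F_i$. Moreover, $\mathbb E\|\nabla F\|^2\ge c_1^2$ implies $\mathbb E\|\nabla f\|^2\ge4\varepsilon$.

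If $T\ge2$, use Theorem 4 with $\ell=C_1a\sqrt\nu/L$. The components are $L$-smooth. Their squared gradient norms are at most $C_2\varepsilon(\nu+\log H)\le\sigma^2$, and the gap is at most $C_2\varepsilon\sqrt\nu\,T/L\le\Delta$. So $\mathcal C>\nu T/128\ge c(N+\sqrt NH)$.

If $T\le1$, then $N+\sqrt NH\le C\nu$. Draw one uniform frame $e_1,\dots,e_\nu$ in $\mathbb R^{\nu+128}$, let $u=\nu^{-1/2}\sum_ie_i$, and take
$$F_i(x)=2\sqrt{1+\|x\|^2}-\sqrt\nu\,\langle e_i,x\rangle.$$
These functions are $2$-smooth with gradients bounded by $3\sqrt\nu$, and their mean has gap at most $2$. With $\ell=2a/L$, the scaled sum lies in $\mathcal F_n(L,\sigma,\Delta)$.

After at most $\nu/64$ calls, the estimate of B.4 shows that the output satisfies $\langle u,x\rangle\le\|x\|/4$ with probability at least $\frac12$. In that case $\|\nabla F(x)\|\ge-\langle u,\nabla F(x)\rangle\ge\frac12$. So $\mathbb E\|\nabla F\|^2\ge\frac18\ge c_1^2$, and $\mathcal C>\nu/64\ge c(N+\sqrt NH)$. □
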